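# THE WIDTH BOUND FOR LINEARIZED ATTENTION FOLLOWS FROM COUNTING WORDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linearized attention cubes the input Gram matrix $\mathbf G$. The main theorem of Anonymous (2027) deduces that width of order $\kappa_d(\mathbf G)^6\log n/\varepsilon^2$ brings the neural tangent kernel (NTK) within relative error $\varepsilon$ of its limit, and gives a companion bound when samples outnumber dimensions. Its proof uses the matrix Bernstein inequality, a matrix variance estimate, and three eigenvalue bounds for Hadamard products. A short, self-contained proof is given here that uses none of them. Concentration follows from multiplying out a matrix exponential, discarding every word in which some letter occurs exactly once, and counting the rest. Both width bounds are obtained with explicit constants and without incoherence of the inputs. A separate sign-flip argument shows that two restrictions are unavoidable: the full-rank hypothesis used in the original proof for $n\le d$, and the range $n=O(d)$ for the side comparison with ReLU networks.

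## 1 INTRODUCTION

The NTK (Jacot et al., 2018) describes a finite network only when the empirical kernel is close to its infinite-width limit. Anonymous (2027, Theorem 4.4), called the *source theorem* below, bounds the width at which this happens for a ReLU layer placed after linearized attention.

The difficult feature of that bound is its logarithmic dependence on the sample size $n$. An entrywise second-moment estimate replaces $\log n$ by a factor as large as the rank of the data. The source proof obtains the logarithm from the matrix Bernstein inequality of Tropp (2012), which rests on Lieb's concavity theorem. This raises the question: *how much matrix analysis does the width bound need?* For concentration, it is enough to know that a product of $n\times n$ contractions has trace at most $n$ in absolute value.

### 1.1 Contributions

Theorem 4.1 recovers the cubic conditioning law and both width bounds of the source theorem at every confidence level. Its whole proof, including the concentration inequality, is Appendix A. The main simplification is to drop the matrix variance, which makes a direct count possible (Lemma A.1). The eigenvalue floor takes one line at full rank and a telescoping sum otherwise (Lemma A.2). The remaining results concern scope and are not used in that proof. Corollary 4.2 gives the comparison with two-layer ReLU networks. Proposition 4.3 gives a necessary width, from which Remark 4.4 shows that two broader readings of the source statement are false.

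## 2 RELATED WORK

The cubic law appears in Miñoza et al. (2026) with a width of order $\kappa_d(\mathbf G)^6n\log n$, and the source theorem removes the factor $n$. Dividing a deviation bound by an eigenvalue floor is the plan of those proofs and is kept here. Matrix concentration is also the standard tool for related NTK estimates (Nguyen et al., 2021; Karhadkar et al., 2024), and the formalization of Zhu (2026) builds it up from Lieb's theorem.

The inequality in Lemma A.1 is a known matrix Hoeffding bound. Such bounds have been derived from the Golden–Thompson inequality (Ahlswede & Winter, 2002), from Lieb's theorem (Tropp, 2012), and from exchangeable pairs (Mackey et al., 2014). Tropp (2016) bounds the expected norm by symmetrization and a trace inequality. These methods give finer, variance-sensitive information that is not needed here. The use of the trace exponential is due to Ahlswede and Winter. Discarding words with an unrepeated letter is the classical moment method, and the closest antecedent is the treatment of Rademacher sums in trace classes by Tomczak-Jaegermann (1974). The count below needs no symmetrization and sums all moments in closed form. It may be folklore, and no priority is claimed for it as a general technique.

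Lemma A.2 keeps the diagonally dominant tail of the power series of the arc-cosine kernel (Cho & Saul, 2009). This idea is sketched in the source proof and developed by Becchetti et al. (2026), who credit Panigrahi et al. (2020) and Song (2026). Only a compact, complete execution of it is supplied here.

## 3 METHODOLOGY

**Problem setup.** Fix $n\ge2$ and $\mathbf X\in\mathbb R^{n\times d}$ with unit rows $\mathbf x_i$ and rank $r$. The positive eigenvalues of $\mathbf G=\mathbf X\mathbf X^\top$ are $\lambda_1\ge\dots\ge\lambda_r$, and $\kappa_d(\mathbf G)=\lambda_1/\lambda_r$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\lambda^+_{\min}$ the smallest positive eigenvalue.

### 3.1 Architecture and Kernel

**Definition 3.1 (Architectures).** For a feature matrix $\mathbf Z\in\mathbb R^{n\times d}$ with nonzero rows $\mathbf z_i$, the width-$m$ network is

$$f(\mathbf z)=\frac1{\sqrt m}\sum_{q=1}^m a_q\max(\mathbf w_q^\top\mathbf z,0).$$

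The signs $a_q$ are fixed, and the trainable weights $\mathbf w_q$ are initialized as i.i.d. centered isotropic Gaussians. **MLP-Attn** takes $\mathbf Z=\mathbf X\mathbf X^\top\mathbf X$, and **2L-ReLU** takes $\mathbf Z=\mathbf X$.

The attention features are nonzero, since

$$\|\mathbf z_i\|\ge\mathbf z_i^\top\mathbf x_i=\sum_j(\mathbf x_i^\top\mathbf x_j)^2\ge1. \tag{1}$$

Write $\mathbf H=\mathbf Z\mathbf Z^\top$, and let $\mathbf D_q$ be the diagonal matrix with entries $\mathbf 1[\mathbf w_q^\top\mathbf z_i>0]$. The NTK at initialization and its limit are

$$\mathbf K_m=\frac1m\sum_{q=1}^m\mathbf D_q\mathbf H\mathbf D_q,\qquad \mathbf K_\infty=\mathbb E[\mathbf D_1\mathbf H\mathbf D_1]. \tag{2}$$

For $\varepsilon>0$, the *relative spectral criterion* is

$$\|\mathbf K_m-\mathbf K_\infty\|\le\varepsilon\,\lambda^+_{\min}(\mathbf K_\infty). \tag{3}$$

**Definition 3.2 (Feature Coherence).** Let $C_{ij}=\mathbf z_i^\top\mathbf z_j/(\|\mathbf z_i\|\|\mathbf z_j\|)$ and $\tilde\mu=\max_{i\ne j}|C_{ij}|$. When $\tilde\mu<1$, put

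$$L=\frac{\log(2n)}{\log(1/\tilde\mu)},$$

with $L=0$ if $\tilde\mu=0$.

The source theorem also assumes *input incoherence*, meaning $\max_{i\ne j}|G_{ij}|=O(\sqrt{\log n/d})$. Here that assumption is needed only for the ReLU comparison.

## 4 THEORETICAL ANALYSIS

The argument runs through the ratio $\rho=\|\mathbf H\|/\lambda^+_{\min}(\mathbf K_\infty)$:

$$\text{word count}\xrightarrow{\text{Lemma A.1}}\text{width }\frac{4\rho^2}{\varepsilon^2}\log\frac{2n}\delta\text{ suffices}\xrightarrow{\ \mathbf H=\mathbf G^3,\text{ eigenvalue floor}\ }\text{Theorem 4.1}.$$

**Theorem 4.1 (Spectral Amplification and Sufficient Width).** *Consider MLP-Attn, and let $\varepsilon>0$ and $\delta\in(0,1)$.*

*(i) The transformed Gram matrix is $\mathbf H=\mathbf G^3$, so $\kappa_d(\mathbf H)=\kappa_d(\mathbf G)^3$.*

*(ii) If $r=n\le d$, then (3) holds with probability at least $1-\delta$ whenever*

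$$m\ge\frac{16\,\kappa_d(\mathbf G)^6}{\varepsilon^2}\log\frac{2n}\delta .$$

*(iii) For any $n,d,r$, if $\tilde\mu<1$, then $\mathbf K_\infty$ has full rank and (3) holds with probability at least $1-\delta$ whenever*

$$m\ge\frac{64\pi^2\,\kappa_d(\mathbf G)^6\lambda_r^6\,(1+2L)}{\varepsilon^2}\log\frac{2n}\delta .$$

*If $n>d$, then moreover $1+2L\le3\log(2n)/\log(1/\tilde\mu)$.*

The proof is in Appendix A. For constant or inverse-polynomial $\delta$, these are the two widths of the source theorem, of orders

$$\frac{\kappa_d(\mathbf G)^6\log n}{\varepsilon^2}\qquad\text{and}\qquad\kappa_d(\mathbf G)^6\lambda_r^6\,\frac{\log n}{\log(1/\tilde\mu)}\,\frac{\log n}{\varepsilon^2}.$$

The source theorem closes with a comparison to the network without attention.

**Corollary 4.2 (Two-Layer ReLU Comparison).** *For 2L-ReLU with $\tilde\mu<1$, criterion (3) holds with probability at least $1-\delta$ whenever*

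$$m\ge\frac{4\pi^2(1+2L)}{\varepsilon^2}\,\min\Big\{16\lambda_1^2\log\frac{2n}\delta,\ \frac{n+n^2\tilde\mu^2}{\delta}\Big\}.$$

*For fixed $\delta$, incoherent inputs, and $n=O(d)$, this width is $O(n\log n/\varepsilon^2)$ as $n\to\infty$.*

The proof is in Appendix B.1. The next result shows that the sufficient width in terms of $\rho$ is correct up to its logarithm on every dataset.

**Proposition 4.3 (Necessity of Width).** *For any $\mathbf Z$ with nonzero rows, if (3) holds with probability greater than $23/24$, then $m\ge\rho^2/(32\varepsilon^2)$.*

The proof is in Appendix B.2.

*Remark 4.4 (Scope of the Source Statement).* Two conditions above are absent from the wording of the source theorem. Neither can be dropped at any confidence level above $23/24$ (Appendix B.3).

(a) The first width is stated there for $n\le d$ and proved under $r=n$. There are incoherent inputs with $r<n=d$ and $\kappa_d(\mathbf G)=1$ that require width of order $\log^2n/\varepsilon^2$. These inputs are covered by part (iii) instead.

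(b) The ReLU width $n\log n/\varepsilon^2$ is stated there with no relation between $n$ and $d$. Whenever $n/d\to\infty$ and $\log n=o(d)$, some incoherent inputs require a width larger by a factor of order $n/d$.

## 5 DISCUSSION

**What is removed.** Table 1 compares the two proofs. Every step in its right column is carried out in Appendix A.

Table 1: Ingredients of the two proofs.

| Step | Source proof | Present proof |
|---|---|---|
| Cubic identity | Singular value decomposition | Associativity |
| Matrix variance | Operator inequality and Schur upper bound | Not needed |
| Concentration | Matrix Bernstein, cited | Multinomial count |
| Floor for $r=n$ | Arc-cosine formula and Schur lower bound | $\mathbb E\mathbf D_1^2=\mathbf I/2$ |
| Floor for $n>d$ | Schur lower bound and a sketched series estimate | The series alone, with a telescoping tail |

**Why the rate is unchanged.** The source proof bounds the norm of each summand by $2\lambda_1^3$ and its variance by $\lambda_1^6/2$. Up to a constant, the second bound is the square of the first. Bernstein's inequality therefore gains nothing in order over an estimate that uses norms alone. Such an estimate ignores the order of the factors in a product, so noncommutativity causes no difficulty.

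## 6 LIMITATIONS

Like the source theorem, Theorem 4.1 concerns parameter-free attention with unnormalized output rows, at initialization. Trained kernels, trainable projections, and the empirical findings of the source paper are not addressed. That paper's statement that the width is infeasible for natural images is a numerical reading of the bounds and is not re-measured here. A large sufficient width does not by itself exclude convergence. Exclusion needs a lower bound such as Proposition 4.3.

## 7 CONCLUSION

Both width bounds for linearized attention follow from a count of words and an eigenvalue floor. No matrix concentration theorem has to be imported, and the inputs need not be incoherent.

## REFERENCES

Rudolf Ahlswede and Andreas Winter. Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory*, 48(3):569–579, 2002.

Anonymous. Linearized attention cannot enter the kernel regime at any practical width. Submission to *ICLR*, 2027.

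Luca Becchetti, Matteo Russo, and Ruben Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855, 2026.

Youngmin Cho and Lawrence Saul. Kernel methods for deep learning. In *NeurIPS*, 2009.

Arthur Jacot, Franck Gabriel, and Clément Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In *NeurIPS*, 2018.

Kedar Karhadkar, Michael Murray, and Guido Montúfar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. arXiv:2405.14630, 2024.

Lester Mackey, Michael Jordan, Richard Chen, Brendan Farrell, and Joel Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *Annals of Probability*, 42(3):906–945, 2014.

Jose Marie Antonio Miñoza, Paulo Mario Medina, and Sebastian Ibañez. Linearized attention cannot enter the kernel regime at any practical width. arXiv:2603.13085, 2026.

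Quynh Nguyen, Marco Mondelli, and Guido Montúfar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. In *ICML*, 2021.

Abhishek Panigrahi, Abhishek Shetty, and Navin Goyal. Effect of activation functions on the training of overparametrized neural nets. In *ICLR*, 2020.

Zhao Song. Preprint on the smallest eigenvalue of ReLU NTK Gram matrices, 2026. Cited as described in Becchetti et al. (2026), reference [Son26].

Nicole Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$ ($1\le p<\infty$). *Studia Mathematica*, 50:163–182, 1974.

Joel Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

Joel Tropp. The expected norm of a sum of independent random matrices: An elementary approach. In *High Dimensional Probability VII*, 2016. arXiv:1506.04711.

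William Wootters and Brian Fields. Optimal state-determination by mutually unbiased measurements. *Annals of Physics*, 191(2):363–381, 1989.

Hao Zhu. Verifying and strengthening neural tangent kernel theory. arXiv:2611.27487, 2026.

## SUPPLEMENTARY MATERIAL

## A THEORETICAL PROOFS AND DERIVATIONS

### A.1 Concentration by Counting Words

**Lemma A.1 (Averages of Centered Contractions).** *Let $\mathbf Y_1,\dots,\mathbf Y_m$ be independent symmetric $n\times n$ random matrices with $\mathbb E\mathbf Y_q=0$ and $\|\mathbf Y_q\|\le1$. Their sum $\mathbf S$ satisfies*

$$\Pr[\|\mathbf S\|>mu]\le2n\,e^{-mu^2/4}\qquad\text{for all }u>0.$$

*Proof.* The event is empty for $u\ge1$, so let $u<1$ and $t=u/2$. Multiplying out $\mathbf S^k$ gives one product $\mathbf Y_{q_1}\cdots\mathbf Y_{q_k}$ for each word $q_1\cdots q_k$ in the letters $1,\dots,m$.

If some letter occurs exactly once, the product has mean zero, because it is linear in a centered factor independent of the other factors. Every other product has norm at most $1$, hence trace at most $n$ in absolute value.

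There are $k!/(k_1!\cdots k_m!)$ words in which each letter $q$ occurs $k_q$ times. The exponential series may be averaged term by term, since $\|\mathbf S\|\le m$. Therefore

$$\mathbb E\operatorname{tr}e^{\pm t\mathbf S}\ \le\ n\sum_{k_1,\dots,k_m\in\{0,2,3,\dots\}}\ \prod_{q=1}^m\frac{t^{k_q}}{k_q!}\ =\ n(e^t-t)^m\ \le\ ne^{mt^2},$$

where the last step uses $e^t-t\le1+t^2$ on $[0,1]$.

If $\|\mathbf S\|>mu$, then $\operatorname{tr}e^{t\mathbf S}+\operatorname{tr}e^{-t\mathbf S}>e^{tmu}$. By Markov's inequality this has probability at most $2ne^{mt^2-tmu}=2ne^{-mu^2/4}$. □

### A.2 Eigenvalue Floor at Any Rank

**Lemma A.2 (Floor for Non-Parallel Features).** *If $\|\mathbf z_i\|\ge1$ for all $i$ and $\tilde\mu<1$, then*

$$\lambda_{\min}(\mathbf K_\infty)\ge\frac1{4\pi\sqrt{1+2L}}.$$

*Proof.* By rotation invariance in a plane containing $\mathbf z_i$ and $\mathbf z_j$, a neuron is active on both with probability

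$$\frac{\pi-\arccos C_{ij}}{2\pi}=\frac14+\frac{\arcsin C_{ij}}{2\pi}.$$

On $[-1,1]$ one has $\arcsin x=\sum_{k\ge0}b_kx^{2k+1}/(2k+1)$, where $b_k=\prod_{\ell=1}^k(1-\frac1{2\ell})$ decreases to $0$. With $\boldsymbol\Delta=\operatorname{diag}(\|\mathbf z_i\|)$ and $\circ$ denoting entrywise powers, (2) becomes

$$\mathbf K_\infty=\boldsymbol\Delta\Big(\frac{\mathbf C}4+\frac1{2\pi}\sum_{k\ge0}\frac{b_k}{2k+1}\,\mathbf C^{\circ(2k+2)}\Big)\boldsymbol\Delta .$$

Each $\mathbf C^{\circ p}$ is positive semidefinite, being the Gram matrix of the unit vectors $(\mathbf z_i/\|\mathbf z_i\|)^{\otimes p}$. For $p\ge L$ its off-diagonal entries are at most $1/(2n)$ in absolute value, so $\|\mathbf C^{\circ p}-\mathbf I\|_F\le\frac12$. Hence

$$\mathbf C^{\circ p}\succeq\tfrac12\mathbf I\qquad\text{for all positive integers }p\ge L. \tag{4}$$

Keep only the terms with $k\ge N=\lfloor L/2\rfloor$, to all of which (4) applies. Since $\boldsymbol\Delta^2\succeq\mathbf I$ and $b_k-b_{k+1}=b_k/(2k+2)$,

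$$4\pi\lambda_{\min}(\mathbf K_\infty)\ \ge\ \sum_{k\ge N}\frac{b_k}{2k+1}\ \ge\ \sum_{k\ge N}(b_k-b_{k+1})\ =\ b_N .$$

Finally, multiplying the inequalities $(1-\frac1{2\ell})^2\ge\frac{4\ell-3}{4\ell+1}$ over $1\le\ell\le N$ gives $b_N^2\ge\frac1{4N+1}\ge\frac1{1+2L}$. □

### A.3 Proof of Spectral Amplification (Theorem 4.1)

For any features, $\mathbf D_q\mathbf H\mathbf D_q$ lies between $0$ and $\|\mathbf H\|\mathbf I$ in the semidefinite order, and so does its mean $\mathbf K_\infty$. Thus Lemma A.1 applies to $\mathbf Y_q=(\mathbf D_q\mathbf H\mathbf D_q-\mathbf K_\infty)/\|\mathbf H\|$. Taking $u=\varepsilon/\rho$ shows that (3) holds with probability at least $1-\delta$ whenever

$$m\ge\frac{4\rho^2}{\varepsilon^2}\log\frac{2n}\delta,\qquad\rho=\frac{\|\mathbf H\|}{\lambda^+_{\min}(\mathbf K_\infty)}. \tag{5}$$

**(i)** Since $\mathbf Z=\mathbf G\mathbf X$, one has $\mathbf H=\mathbf G\mathbf X\mathbf X^\top\mathbf G=\mathbf G^3$. Its positive eigenvalues are $\lambda_1^3,\dots,\lambda_r^3$.

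**(ii)** If $r=n$, then $\mathbf H\succeq\lambda_r^3\mathbf I$, so $\mathbf K_\infty\succeq\lambda_r^3\,\mathbb E\mathbf D_1^2=\frac12\lambda_r^3\mathbf I$. Substitute $\rho\le2\kappa_d(\mathbf G)^3$ in (5).

**(iii)** By (1) and Lemma A.2, $\mathbf K_\infty$ has full rank and $\rho\le4\pi\lambda_1^3\sqrt{1+2L}$. Substitute this in (5), using $\lambda_1=\kappa_d(\mathbf G)\lambda_r$. If $n>d$, then $\mathbf C$ is singular, so (4) with $p=1$ forces $L>1$. Hence $1+2L\le3L$. □

## B COMPARISON, NECESSITY, AND SCOPE

### B.1 Proof of Corollary 4.2

Here $\mathbf H=\mathbf C=\mathbf G$. The first width follows from (5) and Lemma A.2.

For the second, $[\mathbf K_m]_{ij}$ is $G_{ij}$ times an average of $m$ independent Bernoulli variables. Therefore

$$\mathbb E\|\mathbf K_m-\mathbf K_\infty\|_F^2\le\frac{\|\mathbf G\|_F^2}{4m}\le\frac{n+n^2\tilde\mu^2}{4m},$$

and Markov's inequality with Lemma A.2 gives the claim.

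Under input incoherence and $n=O(d)$, one has $\tilde\mu^2=O(\log n/n)$. Thus $L=O(1)$ and $n+n^2\tilde\mu^2=O(n\log n)$. □

### B.2 Proof of Proposition 4.3

Let $\mathbf K_m'$ be the kernel obtained by negating every weight. It has the same law as $\mathbf K_m$, and almost surely each $\mathbf D_q$ is replaced by $\mathbf I-\mathbf D_q$. With $\mathbf R=\frac1m\sum_q(2\mathbf D_q-\mathbf I)$,

$$\mathbf K_m-\mathbf K_m'=\tfrac12(\mathbf R\mathbf H+\mathbf H\mathbf R).$$

Let $\mathbf v$ be a unit eigenvector of $\mathbf H$ for the eigenvalue $h=\|\mathbf H\|$. Since $\mathbf H\succeq0$,

$$\|\mathbf K_m-\mathbf K_m'\|\ge\tfrac12\|(h\mathbf I+\mathbf H)\mathbf R\mathbf v\|\ge\tfrac h2\|\mathbf R\mathbf v\|.$$

The rest is the Paley–Zygmund argument, which Anonymous (2027, Theorem 4.5) applies to a single diagonal entry. Each $\xi_i=\sqrt m\,R_{ii}$ is a normalized sum of independent uniform signs, so $\mathbb E\xi_i^2=1$ and $\mathbb E\xi_i^4\le3$. Hence $V=m\|\mathbf R\mathbf v\|^2=\sum_iv_i^2\xi_i^2$ has mean $1$ and, by convexity, $\mathbb EV^2\le3$. By Cauchy–Schwarz,

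$$\tfrac12\le\mathbb E\big[V\,\mathbf 1[V>\tfrac12]\big]\le\sqrt{3\Pr[V>\tfrac12]}.$$

So $\|\mathbf K_m-\mathbf K_m'\|>h/\sqrt{8m}$ with probability at least $1/12$. On that event, at least one of the two kernels is farther than $h/\sqrt{32m}$ from $\mathbf K_\infty$. Since they have the same law,

$$\Pr\big[\|\mathbf K_m-\mathbf K_\infty\|>h/\sqrt{32m}\big]\ge\tfrac1{24}.$$

If (3) has probability greater than $23/24$, it intersects this event. This forces $\varepsilon\lambda^+_{\min}(\mathbf K_\infty)>h/\sqrt{32m}$, which rearranges to the claim. □

### B.3 Examples for Remark 4.4

**(a) Rank-deficient inputs with $n=d$.** The construction uses the mutually unbiased bases of Wootters & Fields (1989). Let $p$ be an odd prime and $k=\lceil\log p\rceil$. For $1\le a\le k$ and $b\in\mathbb Z_p$, define $\mathbf v_{a,b}\in\mathbb C^p$ by

$$\mathbf v_{a,b}(x)=p^{-1/2}e^{2\pi\mathrm i(ax^2+bx)/p},\qquad x\in\mathbb Z_p.$$

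For fixed $a$ these vectors form an orthonormal basis. Inner products between different bases have modulus $p^{-1/2}$, because a quadratic Gauss sum with nonzero leading coefficient has modulus $\sqrt p$. The vectors $\mathbf v_{a,b}$ and $\mathrm i\mathbf v_{a,b}$ therefore form $k$ orthonormal bases of $\mathbb R^{2p}$.

Take these $n=2pk$ vectors as inputs, padded with zeros to dimension $d=n$. They are incoherent, since $|G_{ij}|\le p^{-1/2}=\sqrt{2k/d}$ for $i\ne j$.

The matrix $\mathbf X^\top\mathbf X$ is $k$ times an orthogonal projection. So $\kappa_d(\mathbf G)=1$, the attention features are $\mathbf Z=k\mathbf X$, and $\|\mathbf H\|=k^3$. By Lemma A.2, $\mathbf K_\infty$ is positive definite, so $\lambda^+_{\min}(\mathbf K_\infty)\le[\mathbf K_\infty]_{11}=k^2/2$. Thus $\rho\ge2k$, and Proposition 4.3 requires $m\ge k^2/(8\varepsilon^2)$, which has order $\log^2n/\varepsilon^2$.

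**(b) 2L-ReLU with $n/d\to\infty$ and $\log n=o(d)$.** Draw $\mathbf y_1,\dots,\mathbf y_n$ independently and uniformly from $\{\pm(d-1)^{-1/2}\}^{d-1}$. For $i\ne j$, the scalar Hoeffding inequality gives $\Pr[|\mathbf y_i^\top\mathbf y_j|>s]\le2e^{-(d-1)s^2/2}$. By a union bound, some outcome has all these inner products at most $\sqrt{6\log n/(d-1)}$ in absolute value. Fix that outcome and set

$$\alpha=\sqrt{\log n/d},\qquad\mathbf x_i=(\sqrt\alpha,\ \sqrt{1-\alpha}\,\mathbf y_i).$$

For large $d$ these are incoherent unit vectors with $\tilde\mu<1$. The first column of $\mathbf X$ gives $\lambda_1\ge n\alpha$. By Lemma A.2, $\mathbf K_\infty$ is positive definite, so $\lambda^+_{\min}(\mathbf K_\infty)\le[\mathbf K_\infty]_{11}=\frac12$. Thus $\rho\ge2n\alpha$, and Proposition 4.3 requires

$$m\ge\frac n{8d}\cdot\frac{n\log n}{\varepsilon^2}.\qquad\square$$
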